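\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\go}[1]{\rightsquigarrow_{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

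\begin{document}

\begin{center}
{\Large\bf Exact tumor eradication by one localized heat source\\[2mm]
in a fourth-order nonisothermal model of Caginalp type}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study the controllability of a tumor growth model in which a possibly viscous Cahn--Hilliard equation is coupled with a heat equation and a nutrient equation. The only control is a heat source supported in an arbitrary subdomain. We take the quartic potential, a constant vascular nutrient level, a smooth monotone interpolation function, and positive coupling, cytotoxicity, uptake and supply coefficients. We first show that heat can replace other therapies: the final state produced by drug and nutrient sources acting in the same subdomain (or anywhere, in the viscous case) can be approximated by heat alone. We then prove that every initial state can be driven exactly to the tumor-free equilibrium, although the linearised system at this equilibrium conserves the tumor mass. In the viscous case any positive time suffices, and the reachable states are dense. In the nonviscous case the time can be chosen independently of the initial state. The controls are bounded, but neither their size nor their sign is prescribed.
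\vskip3mm
\noindent{\bf Key words:} tumor growth model, Cahn--Hilliard system, hyperthermia, global exact controllability, Lie brackets, localized control.
\vskip3mm
\noindent{\bf AMS (MOS) Subject Classification:} 93B05, 93C20, 35K55, 35Q92, 92C50.
\end{abstract}

\section{Introduction}

This paper concerns the controllability of the nonisothermal tumor growth model of Cavalleri, Colli and Rocca \cite{CCR25,CCR26}. The tissue occupies a smooth bounded domain $\Omega\subset\RR^d$, $d=2,3$, and its state is described by
\begin{itemize}
\item the relative temperature $\theta$;
\item the phase variable $\phi$, equal to $1$ in the tumor and to $-1$ in healthy tissue, with chemical potential $\mu$;
\item the nutrient concentration $\sigma$.
\end{itemize}
In $Q\coloneqq\Omega\times(0,T)$ these quantities solve
\begin{subequations}\label{sys}
\begin{align}
&\partial_t(\theta+\ell\phi)-\Delta\theta=u,\\
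&\partial_t\phi-\Delta\mu=(\lambda_P\sigma-\lambda_A-\lambda_E\theta)h(\phi),\label{sys2}\\
&\mu=\tau\partial_t\phi-\Delta\phi+f(\phi)-\chi\sigma-\Lambda\theta,\\
&\partial_t\sigma-\Delta(\sigma-\chi\phi)=-\lambda_C\sigma h(\phi)+\lambda_B(\sigma_B-\sigma)-\lambda_D\sigma k(\theta),
\end{align}
\end{subequations}
with homogeneous Neumann conditions for all four unknowns and initial data $(\theta_0,\phi_0,\sigma_0)$. The heat source $u$ is the therapy. Temperature acts directly on the tumor in two ways: cells drift along its gradient, through $\Lambda$, and are killed by it, through $\lambda_E$. The function $h$ switches the reactions off in healthy tissue, $k$ describes the effect of heat on nutrient uptake, $\chi$ is the chemotaxis coefficient, and $\tau\ge0$ is a viscosity.

\paragraph{The controllability problem.}
In \cite{CCR26} the source $u$ is chosen so as to minimise a distance from a desired state, and the minimisers are shown to satisfy first-order conditions. This leaves open whether the desired state can be attained. The most natural target is the \emph{healthy equilibrium} at a prescribed constant temperature $\theta_*$,
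\begin{equation}\label{healthy}
\theta\equiv\theta_*,\qquad\phi\equiv-1,\qquad\sigma\equiv\frac{\lambda_B\sigma_B}{\lambda_B+\lambda_Dk(\theta_*)}.
\end{equation}
We ask whether it can be reached from every initial state when $u$ is confined to a subdomain $\omega$, which may be small and far from the tumor. There are three difficulties. One control has to act on three equations of different orders. The data are large and $f$ is cubic. Finally, $h(-1)=h'(-1)=0$, so the linearisation at \eqref{healthy} conserves the mass of $\phi$ and is never controllable.

We answer the question affirmatively. The precise assumptions are in Section~\ref{sec:hyp}; the main ones are that $f(r)=r^3-r$, that $\sigma_B$ is constant, that $h$ is smooth, monotone and zero exactly on $(-\infty,-1]$, and that $\ell,\Lambda,\chi,\lambda_E,\lambda_C,\lambda_B$ are positive. No smallness or genericity condition is imposed on the coefficients.
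\begin{itemize}
\item \emph{Heat replaces drugs and nutrients} (Theorem~\ref{thm:sub}). A final state obtained with additional sources in the tumor and nutrient equations, supported in $\omega$, is a limit of final states obtained with heat alone. If $\tau>0$, the additional sources may act anywhere.
\item \emph{Eradication in any time} (Theorem~\ref{thm:small}). If $\tau>0$, or if $\omega=\Omega$, every initial state can be driven exactly to \eqref{healthy}, and approximately to any state, in any time.
\item \emph{Eradication in uniform time} (Theorem~\ref{thm:unif}). If $\tau=0$, every initial state can be driven exactly to \eqref{healthy} in a time that does not depend on it.
\end{itemize}

The mechanism is particular to \eqref{sys}. A short, strong temperature pulse with profile $\Theta$ moves $\phi$ along the vector field
\[
-(I-\tau\Delta)^{-1}\bigl(\Lambda\Delta\Theta+\lambda_E\Theta h(\phi)\bigr).
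\]
These fields do not commute: moving cells and then killing them differs from killing them and then moving them. We show that their compositions reproduce every mass source in $\omega$. Active transport and uptake then convert mass sources into nutrient sources.

These are statements about the model, not treatment protocols. The controls may cool as well as heat, we do not estimate their size, and $\phi$ may leave $[-1,1]$ at intermediate times. For $\tau=0$ and general $\omega$ we do not know whether the time can be made arbitrarily small.

\paragraph{Related literature.}
Control of Cahn--Hilliard tumor models has mostly been studied through optimisation. Two works that deal with reaching a target are \cite{CGMR19}, where a sliding mode feedback acts directly in the phase equation, and \cite{CRW21}, on long-time treatment. Both are isothermal. For the second-order Caginalp system, controllability by one force was studied in \cite{ABDK03}. The conserved Caginalp system is stabilised locally by two localized controls in \cite{BCGM17}, and a one-dimensional fourth-order system is controlled locally through a heat equation in \cite{CC16}. The use of nonlinear couplings when the linearisation of a parabolic system is not controllable appears in \cite{CGR10,CG17}.

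For the Cahn--Hilliard equation alone, \cite{Guz20} proves a local result in one dimension. The closest global result that we know is \cite{HMT25}. It gives small-time global null controllability on the torus, with a control that acts in the Cahn--Hilliard equation itself and, in a first stage, on the whole domain. We are not aware of an earlier global exact controllability theorem for a Cahn--Hilliard tumor model with a single localized control.

Several of our tools are borrowed. Large controls on short intervals and saturation come from \cite{AS05,GHM18,Ner21}, and the cubic asymptotics in the first step of Proposition~\ref{prop:visc} adapts \cite[Proposition~3.2]{HMT25}. Proposition~\ref{prop:drug} uses an infinite-dimensional Chow--Rashevskii argument (cf.\ \cite{Led04}). Section~\ref{sec:loc} combines the Lebeau--Robbiano method \cite{LR95}, a Kalman condition at each frequency as in \cite{ABDG09}, and the source term method \cite{LTT13}. Moving along a path of equilibria is an idea of \cite{CT04}; see also \cite{LXZ26} for the Allen--Cahn equation.

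\paragraph{Plan of the paper.}
Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:hyp} contains the hypotheses and the main results. Section~\ref{sec:ext} studies the system with a source in each equation. In Section~\ref{sec:rep} we reproduce localized sources by heat, and in Section~\ref{sec:visc} we remove the localization when $\tau>0$. Section~\ref{sec:loc} is devoted to local exact controllability, and Section~\ref{sec:nonv} to the global argument for $\tau=0$.

\section{Notation and preliminaries}\label{sec:not}

Throughout, $\Omega$ is bounded, connected and of class $C^\infty$, and $\omega\subseteq\Omega$ is nonempty, open and connected. Functions on $\omega$ are extended by zero. We set
\[
H\coloneqq L^2(\Omega),\quad V\coloneqq H^1(\Omega),\quad W\coloneqq\{v\in H^2(\Omega):\partial_\nu v=0\},\quad W_3\coloneqq W\cap H^3(\Omega).
\]
The norm and inner product of $H$ are $\norm\cdot$ and $(\cdot,\cdot)$, and $\overline v$ is the mean value of $v$. The spaces $W$ and $W_3$ are Banach algebras embedded in $C(\overline\Omega)$. The Laplacian always carries the Neumann condition, and is also viewed as a map from $V$ to $V^*$. The eigenvalues of $-\Delta$ are $0=\kappa_0<\kappa_1\le\dots$, with orthonormal eigenfunctions $e_j$, and all the spaces above are given their spectral norms. We write $\Pi_\lambda$ for the projection onto the modes with $\kappa_j\le\lambda$, acting componentwise on vectors, and
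\[
G\coloneqq(I-\tau\Delta)^{-1}.
\]
The letters $C$ and $c_0$ denote positive constants that may change from line to line. We use four known facts.
\begin{enumerate}[(F1)]
\item\label{F1} \emph{Spectral inequality} \cite{LR95,Lu13}: $\norm v\le Ce^{C\sqrt\lambda}\norm v_{L^2(\omega)}$ for $v\in\Pi_\lambda H$. Hence $\Pi_\lambda1_\omega$ is invertible on $\Pi_\lambda H$, and $J_\lambda\coloneqq1_\omega(\Pi_\lambda1_\omega)^{-1}$ satisfies
\[
\Pi_\lambda J_\lambda v=v,\qquad\norm{J_\lambda v}_{L^\infty(\omega)}\le Ce^{C\sqrt\lambda}\norm v\qquad\text{for }v\in\Pi_\lambda H.
\]
\item\label{F2} The Neumann heat equation can be driven from any state in $H$ to zero, in any time $T$, by a source in $L^\infty(\omega\times(0,T))$. This follows from \ref{F1} by the iteration of \cite{LR95}.
\item\label{F3} \emph{Maximal regularity} \cite{dS64}: $\xi\mapsto\Delta\int_0^te^{(t-s)\Delta}\xi(s)\dd s$ is bounded on $L^p(0,T;H)$ for $1<p<\infty$.
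\item\label{F4} \emph{Unique continuation} \cite{Aro57}: if $q\in H^2_{\rm loc}(\omega)$ satisfies $|\Delta q|\le C|q|$ and vanishes on a nonempty open set, then $q=0$ in $\omega$.
\end{enumerate}

\section{Hypotheses and main results}\label{sec:hyp}

The following assumptions hold in the whole paper.
\begin{enumerate}[(H1)]
\item The constants $\ell,\Lambda,\chi,\lambda_E,\lambda_C,\lambda_B$ are positive, and the constants $\tau,\lambda_P,\lambda_A,\lambda_D,\sigma_B$ are nonnegative.
\item The function $h\in C^\infty(\RR)$ is bounded, Lipschitz continuous and nondecreasing, and $h(r)=0$ if and only if $r\le-1$. We set $h_\infty\coloneqq\sup h$.
\item The function $k\in C^2(\RR)$ is bounded, Lipschitz continuous and nonnegative.
\item $f(r)=r^3-r$.
\end{enumerate}
We work with the enthalpy $w\coloneqq\theta+\ell\phi$ and the state $y\coloneqq(w,\phi,\sigma)$; the letter $\theta$ always stands for $w-\ell\phi$. Let
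\[
S(y)\coloneqq(\lambda_P\sigma-\lambda_A-\lambda_E\theta)h(\phi),\qquad c(\theta,\phi)\coloneqq\lambda_B+\lambda_Ch(\phi)+\lambda_Dk(\theta).
\]
Eliminating $\mu$ and putting a source in each equation, we obtain the \emph{extended system}
\begin{subequations}\label{ext}
\begin{align}
&\partial_tw-\Delta w=-\ell\Delta\phi+g_1,\\
&(I-\tau\Delta)\partial_t\phi+\Delta^2\phi=\Delta\bigl(f(\phi)-\chi\sigma-\Lambda\theta\bigr)+S(y)+g_2,\\
&\partial_t\sigma-\Delta\sigma=-\chi\Delta\phi+\lambda_B\sigma_B-c(\theta,\phi)\sigma+g_3.
\end{align}
\end{subequations}
Here $g_2$ represents a drug and $g_3$ a supply of nutrient. System \eqref{sys} is the case $g=(u,0,0)$. We abbreviate \eqref{ext} as $y'+Ay=B(F(y)+g)$, where
\[
A\coloneqq\operatorname{diag}(-\Delta,G\Delta^2,-\Delta),\qquad B\coloneqq\operatorname{diag}(I,G,I),
\]
and $F(y)+g$ collects the right-hand sides. The map $F$ is Lipschitz continuous on bounded sets from
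\[
X\coloneqq V\times W\times V\qquad\text{to}\qquad Y\coloneqq H\times V^*\times H.
\]
For $y_0\in X$ and $g\in L^8(0,T;Y)$, a \emph{solution} is a function $y\in C([0,T];X)$ with
\[
y(t)=e^{-tA}y_0+\D(F(y)+g)(t),\qquad\D g(t)\coloneqq\int_0^te^{-(t-s)A}Bg(s)\dd s.
\]
Solutions are unique (see Section~\ref{sec:ext}). For the data considered in \cite{CCR25,CCR26} they therefore coincide with the strong solutions constructed there.

Let $\R(T,y_0)\subseteq X$ be the set of the values $y(T)$ of the solutions of \eqref{sys} on $[0,T]$ with $y(0)=y_0$ and $u\in L^\infty(\omega\times(0,T))$. A \emph{constant equilibrium} is a point $y_*\in\RR^3$ with $F(y_*)=0$. The states \eqref{healthy} are examples.

\begin{thm}[Heat replaces other therapies]\label{thm:sub}
Assume {\rm(H1)--(H4)}. Let $y$ be a solution of \eqref{ext} on $[0,T]$ with $y(0)=y_0\in X$ and $g\in L^\infty(Q)^3$. If $\tau=0$, assume that $g$ vanishes outside $\omega\times(0,T)$. Then $y(T)$ belongs to the closure of $\R(T,y_0)$ in $X$.
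\end{thm}

\begin{thm}[Eradication in any time]\label{thm:small}
Assume {\rm(H1)--(H4)}, and let $\tau>0$ or $\omega=\Omega$. For every $T>0$ and every $y_0\in X$, the set $\R(T,y_0)$ is dense in $X$ and contains every constant equilibrium, in particular every healthy equilibrium \eqref{healthy}.
\end{thm}

\begin{thm}[Eradication in uniform time]\label{thm:unif}
Assume {\rm(H1)--(H4)}, and let $\tau=0$ and $\theta_*\in\RR$. There is $T_*>0$, depending only on $\Omega$, $\omega$, $\theta_*$ and the coefficients of \eqref{sys}, such that the healthy equilibrium \eqref{healthy} belongs to $\R(T,y_0)$ for every $T\ge T_*$ and every $y_0\in X$.
\end{thm}

Once an equilibrium has been reached, the system stays there with the therapy switched off.

\section{The extended system}\label{sec:ext}

Expansion in eigenfunctions gives, for $0<t\le T$ and $\lambda\ge1$,
\begin{equation}\label{semi}
\begin{gathered}
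\norm{e^{-tA}B}_{\mathcal L(Y,X)}\le C_Tt^{-3/4},\qquad\norm{e^{-tA}(I-\Pi_\lambda)}_{\mathcal L(X)}\le e^{-c_0\lambda t},\\
\norm{e^{-tA}B(I-\Pi_\lambda)}_{\mathcal L(Y,X)}\le C_Tt^{-3/4}e^{-c_0\lambda t}.
\end{gathered}
\end{equation}
Since $t^{-3/4}\in L^{8/7}(0,T)$, the operator $\D\colon L^8(0,T;Y)\to C([0,T];X)$ is bounded. It is compact, because it is the norm limit of the operators $\D\Pi_\lambda$, which are compact by Ascoli's theorem. By the contraction principle, solutions exist locally, are unique, and can be continued while they are bounded in $X$.

Our constructions must depend continuously on parameters. A \emph{family} in a Banach space is a continuous map into it from a compact metric space $Z$. We usually omit the parameter $z\in Z$, and all limits are uniform in $z$. Source terms that depend on the state are always measurable in $t$, and belong to $L^8(0,T;Y)$ at $y=0$.

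\begin{lemma}\label{lem:stab}
\begin{enumerate}[\rm(i)]
\item Let $\widetilde F(t,\cdot)\colon X\to Y$ be Lipschitz continuous on bounded sets, uniformly in $t$. Let $r,\tilde r\colon[0,T]\to X$ be piecewise continuous, and let $y=r+\D\widetilde F(\cdot,y)$ on $[0,T]$. If $\sup\norm{r-\tilde r}_X$ is small, the equation $\tilde y=\tilde r+\D\widetilde F(\cdot,\tilde y)$ has a solution on $[0,T]$, and
\[
\sup\norm{y-\tilde y}_X\le C\sup\norm{r-\tilde r}_X.
\]
The threshold and $C$ depend only on $T$ and on the Lipschitz constant on the ball of radius $1+\sup\norm y_X$.
\item Let $y$ be a family of solutions on $[0,T]$ with source $g=\Gamma(z,t,y)$. Let $\Gamma_n(z,t,\cdot)\colon X\to Y$ be Lipschitz continuous on bounded sets, uniformly in $n,z,t$. Suppose that $(\Gamma_n-\Gamma)(z,\cdot,y)$ is bounded and tends weakly to zero in $L^8(0,T;Y)$. Then, for large $n$, the solutions with source $\Gamma_n$ and the same initial data exist on $[0,T]$, and they converge to $y$ in $C([0,T];X)$.
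\end{enumerate}
\end{lemma}

\begin{proof}
For (i), compose $\widetilde F$ with the radial retraction onto the ball and apply the contraction principle in the norm $\sup_te^{-Kt}\norm\cdot_X$ with $K$ large. The resulting estimate shows that $\tilde y$ stays in the ball. For (ii), apply (i) with $\widetilde F=F+\Gamma_n$ and $r-\tilde r=\D(\Gamma-\Gamma_n)(z,\cdot,y)$, which tends to zero because $\D$ is compact.
\end{proof}

\begin{lemma}\label{lem:fast}
Let $N\colon Z\times[0,1]\times X\to X$ be continuous, and Lipschitz continuous on bounded subsets of $X$ uniformly in the other variables. Suppose that $\partial_sy^0=N(z,s,y^0)$, $y^0(0)=y_0(z)$, is solvable on $[0,1]$ for a family $y_0$. Let $y_\eps$ be continuous solutions of evolution problems that can be continued while bounded, and let
\[
y_\eps(t)=e^{-tA}y_0+\frac1\eps\int_0^te^{-(t-s)A}N\bigl(z,s/\eps,y_\eps(s)\bigr)\dd s+r_\eps(t).
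\]
Assume that, for each $R$, we have $\norm{r_\eps(t)}_X=o(1)$ as $\eps\to0$, uniformly over the $t\le\eps$ such that $\norm{y_\eps}_X\le R$ on $[0,t]$. Then $y_\eps$ exists on $[0,\eps]$ for small $\eps$, and $y_\eps(\eps)\to y^0(1)$ in $X$.
\end{lemma}

\begin{proof}
The values of $y_0$ and of $N(z,s,y^0(s))$ form compact sets, on which $e^{-tA}\to I$ uniformly as $t\to0$. Hence $y^0(t/\eps)$ satisfies the same identity as $y_\eps$, with a remainder tending to zero. Take $R=1+\sup\norm{y^0}_X$. While $\norm{y_\eps}_X\le R$, Gronwall's lemma gives $\norm{y_\eps(t)-y^0(t/\eps)}_X=o(1)$. Thus the value $R$ is not reached on $[0,\eps]$.
\end{proof}

In the applications we use repeatedly that a term bounded in $Y$ contributes $O(\eps^{1/4})$ to $r_\eps$, by \eqref{semi}.

\begin{defn}
Let $y_0,y_1$ be families in $X$ and let $T\ge0$. We write $y_0\go Ty_1$ if, for every $\eps>0$, there are $T'>0$ with $|T'-T|<\eps$ and a family $u$ in $L^\infty(\omega\times(0,T'))$ such that the solutions of \eqref{sys} starting from $y_0$ exist on $[0,T']$ and satisfy $\norm{y(T')-y_1}_X<\eps$ for all $z$. When $T=0$ we speak of a \emph{jump}.
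\end{defn}

This relation has three elementary properties.
\begin{enumerate}[(R1)]
\item\label{R1} If $y_0\go{T_1}y_1$ and $y_1\go{T_2}y_2$, then $y_0\go{T_1+T_2}y_2$. Indeed, one chooses the second control first, and then the accuracy of the first one by Lemma~\ref{lem:stab}(i).
\item\label{R2} If $y_0\go{T_n}y_n$, $T_n\to T$ and $y_n\to y_1$, then $y_0\go Ty_1$.
\item\label{R3} Let $Z$ be a point. If $y_0\go{T-\delta}y_\delta$ for all small $\delta>0$ and $y_\delta\to y_1$, then $y_1\in\overline{\R(T,y_0)}$. To see this, let the system evolve freely during the remaining time, which is less than $2\delta$.
\end{enumerate}

\begin{defn}
The set $\E$ of \emph{reproducible sources} consists of the $v\in Y$ with the following property. For all $T>0$ and all families $y_0$ in $X$ and $\alpha$ in $\RR$ such that the solutions $y$ with constant source $g=\alpha v$ exist on $[0,T]$, we have $y_0\go Ty(T)$.
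\end{defn}

\begin{lemma}\label{lem:E}
\begin{enumerate}[\rm(i)]
\item $\E$ is a closed subspace of $Y$ containing $L^2(\omega)\times\{0\}\times\{0\}$. If $g$ is a family in $L^8(0,T;\E)$ and the corresponding solutions exist on $[0,T]$, then $y_0\go Ty(T)$.
\item Let $v\in Y$ with $Bv\in X$. Then $v\in\E$ if and only if $y_0\go0y_0+\alpha Bv$ for all families $y_0$ and $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Clearly $(u,0,0)\in\E$ for $u\in L^\infty(\omega)$. It remains to prove the last assertion with $\E$ replaced by its closed span. By a partition of unity on $Z$, the family $g$ is a strong limit of families $\sum_{i=1}^m\alpha_i(z)1_{I_i}(t)v_i$, with intervals $I_i$ and $v_i\in\E$. Such a family is the weak limit of the sources obtained by cutting $(0,T)$ into $nm$ equal intervals and using $m\alpha_i1_{I_i}v_i$, $i=1,\dots,m$, cyclically. The latter sources are covered by the definition and \ref{R1}. We conclude by Lemma~\ref{lem:stab}(ii) and \ref{R2}.

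(ii) If $v\in\E$, use $g=\alpha v/\eps$ on $(0,\eps)$ and apply Lemma~\ref{lem:fast} with $N=\alpha Bv$. Conversely, alternate free evolutions of length $T/n$ with jumps by $\alpha TBv/n$. In the integral equation this replaces $\D(\alpha v)(t)$ by
\[
\frac{\alpha T}n\sum_{0<iT/n\le t}e^{-(t-iT/n)A}Bv,
\]
which converges to it in $X$, uniformly in $t$. Now apply Lemma~\ref{lem:stab}(i), \ref{R1} and \ref{R2}.
\end{proof}

\section{The reproduction of localized sources}\label{sec:rep}

\subsection{Temperature pulses}

Let $W_\omega$ be the closure of $GC_c^\infty(\omega)$ in $W$. For $\Theta\in C_c^\infty(\omega)$ we define
\[
U_\Theta(\phi)\coloneqq-G\bigl(\Lambda\Delta\Theta+\lambda_E\Theta h(\phi)\bigr).
\]
This is a smooth vector field on $W$, Lipschitz continuous on bounded sets, with values in $W_\omega$. It is complete. For $\tau>0$ it is bounded. For $\tau=0$ it is bounded in $L^\infty(\Omega)$, and $\norm{U_\Theta(\phi)}_W\le C(1+\norm\phi_W)$ on bounded subsets of $L^\infty(\Omega)$, by the Gagliardo--Nirenberg inequality. Its flow is denoted by $\exp(sU_\Theta)$.

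\begin{lemma}\label{lem:pulse}
For all families $y_0=(w_0,\phi_0,\sigma_0)$ and $\alpha$, we have $y_0\go0(w_0,\exp(\alpha U_\Theta)\phi_0,\sigma_0)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:E} we may jump by $x_\eps\coloneqq\eps^{-1}\alpha(\Theta,0,0)$. We then apply $u=-\eps^{-1}\alpha\Delta\Theta$ for a time $\eps$, and finally jump by $-x_\eps$. During the middle stage $\tilde y\coloneqq y-x_\eps$ solves $\tilde y'+A\tilde y=BF(\tilde y+x_\eps)$. Since $S$ is affine in $\theta$ and $k$ is bounded,
\[
BF(\tilde y+x_\eps)=\eps^{-1}\bigl(0,\alpha U_\Theta(\phi),0\bigr)+BF_\eps(\tilde y),
\]
where $F_\eps$ is bounded in $Y$ on bounded sets, uniformly in $\eps$. Lemma~\ref{lem:fast} and \ref{R2} give the claim.
\end{proof}

Let $\mathcal G$ be the group of diffeomorphisms of $W$ generated by the flows of the fields $U_\Theta$. For $\Phi\in\mathcal G$, the field
\[
\Phi^*U_\Theta(\phi)\coloneqq D\Phi(\phi)^{-1}U_\Theta(\Phi(\phi))
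\]
is smooth and has the flow $\Phi^{-1}\circ\exp(sU_\Theta)\circ\Phi$. So Lemma~\ref{lem:pulse} holds for it as well. Let $\T(\phi)$ be the closed span in $W$ of all the vectors $\Phi^*U_\Theta(\phi)$. The next lemma is the core of the paper.

\begin{lemma}\label{lem:span}
$\T(\phi)=W_\omega$ for every $\phi\in W$.
\end{lemma}

\begin{proof}
\textbf{Reduction to a state with both phases.}
For $\Phi\in\mathcal G$, the maps $\Phi-I$ and $\Phi^{-1}-I$ take values in $W_\omega$. Hence $D\Phi(\phi)$ maps $W_\omega$ onto itself, and $\T(\phi)\subseteq W_\omega$. Moreover, $D\Phi(\phi)\T(\phi)=\T(\Phi(\phi))$. We may therefore replace $\phi$ by any $\Phi(\phi)$.

Take $P\in C_c^\infty(\RR^d)$ such that $\Lambda\Delta P$ has values above $\norm\phi_{L^\infty}+2$ and values below $-\norm\phi_{L^\infty}-2$. Fix $x_0\in\omega$, and set $P_r(x)\coloneqq r^2P((x-x_0)/r)$ and $\Theta\coloneqq(I-\tau\Delta)P_r$. As $r\to0$, we have $\norm\Theta_{L^\infty}\to0$ if $\tau=0$, and $\norm\Theta\to0$ if $\tau>0$. In both cases $G(\Theta h(\cdot))\to0$ in $L^\infty(\Omega)$, uniformly in the argument of $h$. Thus
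\[
\exp(U_\Theta)\phi=\phi-\Lambda\Delta P_r+o(1)\quad\text{in }L^\infty(\Omega).
\]
So we may assume that $\phi$ takes in $\omega$ a value below $-1$ and a positive value. Since $\omega$ is connected and $h(0)>h(-1)$, both open sets
\[
\omega_0\coloneqq\{x\in\omega:\phi(x)<-1\},\qquad\omega_1\coloneqq\{x\in\omega:h'(\phi(x))\ne0\}
\]
are nonempty.

\step{The annihilator.}
Let $p\in W^*$ vanish on $\T(\phi)$, and define a distribution $q\in H^{-2}_{\rm loc}(\omega)$ by $\langle q,v\rangle\coloneqq\langle p,Gv\rangle$. By the Hahn--Banach theorem it suffices to show that $q=0$. Testing $p$ with $U_\Theta(\phi)$ gives
\begin{equation}\label{schr}
\Lambda\Delta q+\lambda_Eh(\phi)q=0\quad\text{in }\omega.
\end{equation}
The function $h(\phi)\in H^2(\Omega)$ is a multiplier of $H^{-2}_{\rm loc}(\omega)$. Hence elliptic regularity yields first $q\in L^2_{\rm loc}(\omega)$ and then $q\in H^2_{\rm loc}(\omega)$.

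Write $U_i\coloneqq U_{\Theta_i}$. The derivative of $\exp(sU_1)^*U_2(\phi)$ at $s=0$ belongs to $\T(\phi)$, and it equals
\[
DU_2(\phi)U_1(\phi)-DU_1(\phi)U_2(\phi)=-\lambda_EG\bigl(h'(\phi)(\Theta_2U_1(\phi)-\Theta_1U_2(\phi))\bigr).
\]
Therefore the continuous function $\rho\coloneqq qh'(\phi)$, which vanishes on $\omega_0$, satisfies
\begin{equation}\label{brack}
\int_\omega\rho\,\bigl(\Theta_2U_1(\phi)-\Theta_1U_2(\phi)\bigr)\dd x=0\qquad\text{for all }\Theta_1,\Theta_2\in C_c^\infty(\omega).
\end{equation}

If $\tau=0$, this reads $\int_\omega\rho(\Theta_2\Delta\Theta_1-\Theta_1\Delta\Theta_2)\dd x=0$. Taking $\Theta_2$ equal to $1$, and then to $x_i$, near the support of $\Theta_1$, we obtain $\Delta\rho=\Delta(x_i\rho)=0$. Thus $\nabla\rho=0$, and $\rho=0$.

If $\tau>0$, then $-\tau G\Delta=I-G$, so that
\[
U_i(\phi)=\frac\Lambda\tau\Theta_i-G(b\Theta_i),\qquad b\coloneqq\frac\Lambda\tau+\lambda_Eh(\phi)>0.
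\]
Choose a nonzero $\Theta_2\ge0$ supported in $\omega_0$. Then $\rho\Theta_2=0$, and \eqref{brack} becomes $\int_\omega\rho\,\Theta_1G(b\Theta_2)\dd x=0$. The strong maximum principle gives $G(b\Theta_2)>0$, so again $\rho=0$.

In both cases $q=0$ on $\omega_1$. By \eqref{schr} and \ref{F4}, $q=0$ in $\omega$.
\end{proof}

\subsection{Drugs and nutrients}

\begin{prop}\label{prop:drug}
$\{0\}\times L^2(\omega)\times\{0\}\subseteq\E$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:E} it is enough to prove that $y_0\go0y_0+\alpha(0,\psi,0)$ for $\psi\in W_\omega$. Fix $\delta>0$. By Lemma~\ref{lem:span}, every point of $W$ has a neighbourhood on which some finite linear combination of fields $\Phi^*U_\Theta$ is within $\delta$ of $\psi$. A locally finite, locally Lipschitz partition of unity on the metric space $W$ then gives a field
\[
N=\sum_ja_jN_j\qquad\text{with}\qquad\norm{N(\phi)-\psi}_W\le\delta\quad\text{for all }\phi\in W.
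\]
Here the sum is locally finite, the $a_j$ are locally Lipschitz real functions, and each $N_j$ has the form $\Phi^*U_\Theta$. The field $N$ is bounded and locally Lipschitz continuous, hence complete. The curves $\phi_z(s)\coloneqq\exp(s\alpha(z)N)\phi_0(z)$ satisfy
\[
\norm{\phi_z(1)-\phi_0(z)-\alpha(z)\psi}_W\le|\alpha(z)|\delta.
\]
For $z\in Z$ and $s\in[0,1]$ they fill a compact set. Hence only finitely many indices, say $j\le m$, are involved, and
\[
\phi_z'(s)=\sum_{j\le m}b_j(z,s)N_j(\phi_z(s)),\qquad b_j(z,s)\coloneqq\alpha(z)a_j(\phi_z(s)),
\]
with continuous $b_j$. Apply to $\phi_0(z)$ successively the maps $\exp(n^{-1}b_j(z,i/n)N_j)$, for $j=1,\dots,m$ within each $i=0,\dots,n-1$. This is a consistent one-step scheme for the last equation, and the $N_j$ are Lipschitz continuous near the compact set. So the result converges to $\phi_z(1)$, uniformly in $z$. Each factor is a jump by Lemma~\ref{lem:pulse}. We conclude by \ref{R1} and \ref{R2}, letting $n\to\infty$ and then $\delta\to0$.
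\end{proof}

\begin{prop}\label{prop:nutr}
$L^2(\omega)^3\subseteq\E$.
\end{prop}

\begin{proof}
The indicator functions of the open balls $O\Subset\omega$ span a dense subspace of $L^2(\omega)$. So it suffices to show that $(0,0,1_O)\in\E$. Fix $a,P\in C_c^\infty(\omega)$ with $a\ge0$, $\{a>0\}=O$, and $\chi\Delta P=1$ on $O$.

\step{First approximation.}
For $0<\eta<1/2$ set $h_\pm\coloneqq h(\phi\pm a/\eta)$ and
\[
\Gamma^\eta(y)\coloneqq\frac\alpha{h_\infty}(h_+-h_-)-\eta\lambda_C\sigma\bigl(h_++h_--2h(\phi)\bigr).
\]
These maps are Lipschitz continuous on bounded sets, uniformly in $\eta$. As $\eta\to0$ they converge to $\alpha1_O$ in $H$, uniformly on bounded sets. By Lemma~\ref{lem:stab}(ii) and \ref{R2}, it is enough to treat the solutions with source $(0,0,\Gamma^\eta(y))$ for a fixed small $\eta$.

\step{Second approximation.}
Choose $\varrho_n\in C_c^\infty(0,T)$ with $|\varrho_n|\le1$ and the following property: the indicator functions of the interiors of $\{\varrho_n=1\}$, $\{\varrho_n=-1\}$ and $\{\varrho_n=0\}$ converge weakly-$*$ to $\eta$, $\eta$ and $1-2\eta$, respectively. With $L\coloneqq-\alpha/(\eta\lambda_Ch_\infty)$, define
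\[
\Psi_n\coloneqq\varrho_na/\eta-L\varrho_n'P,\qquad\Sigma_n\coloneqq\chi L\varrho_n\Delta P.
\]
The terms containing $\varrho_n'$ cancel in
\[
\partial_t\Sigma_n-\Delta\Sigma_n+\chi\Delta\Psi_n=\varrho_nb,\qquad b\coloneqq\chi(\Delta a/\eta-L\Delta^2P).
\]
Now set
\[
\Gamma_n(t,y)\coloneqq c(\theta,\phi)\sigma-c(\theta,\phi+\Psi_n)(\sigma+\Sigma_n)-\varrho_nb.
\]
The functions $\Sigma_n$ are uniformly bounded, and $\Psi_n$ enters only through $h$. Hence the $\Gamma_n$ are bounded and Lipschitz continuous on bounded sets, uniformly in $n$. In the interior of $\{\varrho_n=0\}$ we have $\Gamma_n=0$. In the interior of $\{\varrho_n=\pm1\}$ we have
\[
\Gamma_n=\Gamma_\pm\coloneqq-\lambda_C\sigma(h_\pm-h(\phi))\mp\chi L\Delta P\,\bigl(\lambda_B+\lambda_Ch_\pm+\lambda_Dk(\theta)\bigr)\mp b.
\]
Since $h_+=h_-$ outside $O$, we find $\eta(\Gamma_++\Gamma_-)=\Gamma^\eta$. By Lemma~\ref{lem:stab}(ii), the solutions $y_n$ with source $(0,0,\Gamma_n)$ converge to the solutions with source $(0,0,\Gamma^\eta)$.

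\step{Removal of the nutrient source.}
The function $\hat y_n\coloneqq y_n+(\ell\Psi_n,\Psi_n,\Sigma_n)$ has the same endpoints and the same temperature as $y_n$. By the choice of $\Gamma_n$, it solves \eqref{ext} with $g_3=0$, $g_1=\ell\partial_t\Psi_n$ and
\[
g_2=(I-\tau\Delta)\partial_t\Psi_n+\Delta^2\Psi_n-\Delta\bigl(f(\phi_n+\Psi_n)-f(\phi_n)-\chi\Sigma_n\bigr)+S(y_n)-S(\hat y_n).
\]
Both $g_1$ and $g_2$ are families in $C([0,T];L^2(\omega))$. Lemma~\ref{lem:E} and Proposition~\ref{prop:drug} give $y_0\go Ty_n(T)$, and \ref{R2} completes the proof.
\end{proof}

\section{The viscous system}\label{sec:visc}

When $\tau>0$, a source in $\omega$ displaces $\phi$ at once in all of $\Omega$, through $G$. Together with the cubic term, this removes the restriction on the supports.

\begin{prop}\label{prop:visc}
If $\tau>0$, then $\E=Y$.
\end{prop}

\begin{proof}
Let $K\coloneqq I-G=-\tau G\Delta$. This operator is symmetric and nonnegative in $H$, its kernel consists of the constants, and its range consists of functions with zero mean. The space
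\[
\F\coloneqq\{\psi\in W_3:(0,G^{-1}\psi,0)\in\E\}
\]
is closed in $W_3$ and contains $GC_c^\infty(\omega)$.

\step{First step: cubic terms.}
Let $\psi\in\F$ and $\beta\coloneqq(\alpha/\eps)^{1/3}$. Jump by $x_\eps\coloneqq(0,\beta\psi,0)$, evolve freely for a time $\eps$, and jump back. The function $\tilde y\coloneqq y-x_\eps$ satisfies
\[
\tilde y(t)=e^{-tA}y_0+(e^{-tA}-I)x_\eps+\D F(\tilde y+x_\eps)(t).
\]
Since $\psi\in W_3$, the second term is $O(\eps^{1/2-1/3})$ in $X$ for $t\le\eps$. The operator $G\Delta$ is bounded on the algebra $W$, the operator $G$ maps $H$ into $W$, and $\Delta\psi\in V$. Hence, on bounded sets,
\[
BF(\tilde y+x_\eps)=\eps^{-1}\bigl(0,\alpha G\Delta(\psi^3),0\bigr)+O_X(\eps^{-2/3})+B\,O_Y(1),
\]
where the subscripts indicate the norm of the bound. By Lemmas~\ref{lem:fast} and~\ref{lem:E}(ii), $K(\psi^3)\in\F$. By polarisation,
\begin{equation}\label{cubic}
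K(\psi_1\psi_2\psi_3)\in\F\qquad\text{for all }\psi_1,\psi_2,\psi_3\in\F.
\end{equation}

\step{Second step: an algebra.}
Fix $\psi_0\coloneqq Gv_0$ with a nonzero $v_0\in C_c^\infty(\omega)$, $v_0\ge0$. By the maximum principle and Hopf's lemma, $\psi_0>0$ on $\overline\Omega$. Let $a\coloneqq\psi_0^2$ and $L\psi\coloneqq K(a\psi)$. Denote by $W_3^0$ and $\F^0$ the subspaces of functions with zero mean in $W_3$ and $\F$. Both are invariant under $L$, the second by \eqref{cubic}.

For $\lambda\ge0$, the operator $\lambda+L$ is the invertible multiplication by $\lambda+a$ plus a compact operator. It is therefore Fredholm of index zero on $W_3$, and also on the invariant hyperplane $W_3^0$. It is injective on $W_3^0$. Indeed, testing $(\lambda+L)\psi=0$ with $a\psi$ shows that $a\psi$ is constant, and then $\overline\psi=0$ forces $\psi=0$. So $(\lambda+L)^{-1}$ exists on $W_3^0$ for all $\lambda\ge0$. It preserves $\F^0$ for large $\lambda$, by the Neumann series, and hence for all $\lambda\ge0$, by analyticity. In particular $L\F^0=\F^0$.

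Let $\psi_1,\psi_2\in\F$. By \eqref{cubic} there is $\psi\in\F^0$ with $K(\psi_0\psi_1\psi_2)=K(a\psi)$. This means that
\[
\psi_1\psi_2/\psi_0=\psi+\gamma/a\qquad\text{for a constant }\gamma.
\]
When $\psi_1=\psi_2=\psi_0$, taking mean values shows that $\gamma\ne0$. Thus $1/a\in\F$, and consequently $\psi_1\psi_2/\psi_0\in\F$ in general. We conclude that $\F/\psi_0$ is a subalgebra of $C(\overline\Omega)$ containing $1$.

\step{Third step: all mass sources.}
For $x\in\overline\Omega$, let $G_x\in H$ represent the functional $v\mapsto(Gv)(x)$. It solves $(I-\tau\Delta)G_x=0$ in $\Omega\setminus\{x\}$, so it is analytic there. Suppose that $\F/\psi_0$ does not separate two points $x_1\neq x_2$. Then $G_{x_1}/\psi_0(x_1)-G_{x_2}/\psi_0(x_2)$ vanishes in $\omega$, and hence in the connected set $\Omega\setminus\{x_1,x_2\}$. It follows that $W/\psi_0$ does not separate $x_1$ and $x_2$, although $W$ is dense in $C(\overline\Omega)$. This contradiction and the Stone--Weierstrass theorem show that $\F$ is dense in $H$.

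Given $v\in H$, choose $\psi_n\in\F$ with $\psi_n\to Gv$ in $H$. Expansion in eigenfunctions gives
\[
\Bigl\|\int_0^te^{-sG\Delta^2}(\psi_n-Gv)\dd s\Bigr\|_W\le C_T\norm{\psi_n-Gv}\qquad\text{for }t\le T.
\]
By Lemma~\ref{lem:stab}(i) and \ref{R2}, $(0,v,0)\in\E$. As $\E$ is closed, it contains $\{0\}\times V^*\times\{0\}$.

\step{Fourth step: transported sources.}
Let $j\ge1$, let $\varrho\in C_c^\infty(0,1)$ have integral $1$, and set $\Psi\coloneqq\alpha(\eps\kappa_j)^{-1}\varrho(t/\eps)e_j$. Let $y$ solve \eqref{ext} on $[0,\eps]$ with
\[
g_1=-\ell\Delta\Psi,\qquad g_2=0,\qquad g_3=-\chi\Delta\Psi+\bigl(c(\theta,\phi)-c(\theta-\ell\Psi,\phi+\Psi)\bigr)\sigma.
\]
Since $c$ is bounded, Lemma~\ref{lem:fast} gives $y(\eps)\to y_0+\alpha(\ell e_j,0,\chi e_j)$. The function $y+(0,\Psi,0)$ has the same endpoints as $y$, and it solves \eqref{ext} with $g_1=g_3=0$ and some family $g_2$ in $C([0,\eps];V^*)$. By the third step and Lemma~\ref{lem:E}, $(\ell e_j,0,\chi e_j)\in\E$. Also $(\ell1_\omega,0,\chi1_\omega)\in\E$ by Proposition~\ref{prop:nutr}, and $1_\omega$ has nonzero mean. Therefore
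\[
(\ell v,0,\chi v)\in\E\qquad\text{for every }v\in H.
\]

\step{Fifth step: all heat sources.}
By the last two steps we can jump from $y_0$ to $(w_1,0,0)$, where $w_1\coloneqq w_0-\ell\sigma_0/\chi$. This uses the family version of the jumps: a family in $\{(\ell v,\psi,\chi v):v\in V,\ \psi\in W\}$ is a uniform limit of finite sums $\sum_i\alpha_i(z)x_i$ with $x_i$ in the same space.

Fix $j\ge0$. By \ref{F2}, there is a bounded source $u_\eps$ in $\omega$ that drives the heat equation from $0$ to $e_j$ in time $\eps$. Let $w$ solve
\[
\partial_tw-\Delta w=\alpha u_\eps-\ell\lambda_B\sigma_B/\chi,\qquad w(0)=w_1.
\]
Then $(w,0,0)$ solves \eqref{ext} with the $\E$-valued source
\[
g=(\alpha u_\eps,0,0)+\bigl(0,\Lambda\Delta w-S(w,0,0),0\bigr)-\frac{\lambda_B\sigma_B}\chi(\ell,0,\chi).
\]
Moreover $w(\eps)\to w_1+\alpha e_j$ in $V$. Undoing the first jump, we obtain $y_0\go0y_0+\alpha(e_j,0,0)$. Thus $H\times\{0\}\times\{0\}\subseteq\E$, and $\E=Y$.
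\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
By Propositions~\ref{prop:nutr} and~\ref{prop:visc}, $g\in L^8(0,T;\E)$. Hence $y_0\go{T-\delta}y(T-\delta)$ for every small $\delta>0$, and \ref{R3} applies.
\end{proof}

\section{Local exact controllability}\label{sec:loc}

Fix a constant equilibrium $y_*=(w_*,\phi_*,\sigma_*)$, with temperature $\theta_*$. In terms of $x\coloneqq y-y_*$, system \eqref{ext} becomes
\[
x'=Lx+B(R(x)+g),\qquad L\coloneqq-A+BF'(y_*).
\]
We have $R(0)=0$. Since $V\subset L^4(\Omega)$, $W$ is an algebra and $|k'(\theta_*+r)-k'(\theta_*)|\le C|r|$, we also have
\begin{equation}\label{quad}
\norm{R(x)-R(\tilde x)}_Y\le C(\norm x_X+\norm{\tilde x}_X)\norm{x-\tilde x}_X
\end{equation}
on the unit ball of $X$. The operator $L$ acts on the $j$-th mode as a $3\times3$ matrix $M(\kappa_j)$ with entries of size $O((1+\kappa_j)^2)$. From \eqref{semi} and the singular Gronwall lemma we obtain, for $0<t\le1$ and $\lambda\ge1$,
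\begin{equation}\label{semiL}
\norm{e^{tL}}_{\mathcal L(X)}\le C,\quad\norm{e^{tL}B}_{\mathcal L(Y,X)}\le Ct^{-3/4},\quad\norm{e^{tL}(I-\Pi_\lambda)}_{\mathcal L(X)}\le Ce^{-c_0\lambda t}.
\end{equation}
The constants in \eqref{quad} and \eqref{semiL} are uniform for $y_*$ in bounded sets.

\subsection{The high frequencies}

Let $\mathbf i\coloneqq(1,0,0)^\top$ and $\mathcal K(\kappa)\coloneqq[\mathbf i,M(\kappa)\mathbf i,M(\kappa)^2\mathbf i]$.

\begin{lemma}\label{lem:kal}
There is $\kappa_*\geq1$ such that $\mathcal K(\kappa)$ is invertible, with $|\mathcal K(\kappa)^{-1}|\le C\kappa^C$, for all $\kappa>\kappa_*$.
\end{lemma}

\begin{proof}
We compute in the variables $(\theta,\phi,\sigma)$. This change of variables fixes $\mathbf i$ and has determinant $1$. In this proof $h,h',f',c$ denote the values at the equilibrium, and $d_*\coloneqq\lambda_D\sigma_*k'(\theta_*)$. The derivative of $S$ with respect to $\phi$, at fixed $\theta$, vanishes at $y_*$. Indeed, either $\lambda_P\sigma_*-\lambda_A-\lambda_E\theta_*=0$, or $h=h'=0$. So the last two rows of $M=(m_{ij})$ are
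\[
\frac{\bigl(\Lambda\kappa-\lambda_Eh,\ -\kappa(\kappa+f'),\ \chi\kappa+\lambda_Ph\bigr)}{1+\tau\kappa},\qquad\bigl(-d_*,\ \chi\kappa-\lambda_C\sigma_*h',\ -\kappa-c\bigr).
\]
We have $\det\mathcal K=m_{21}^2m_{32}+m_{21}m_{31}(m_{33}-m_{22})-m_{31}^2m_{23}$. Hence $(1+\tau\kappa)^2\det\mathcal K$ is the polynomial
\begin{align*}
p(\kappa)={}&(\Lambda\kappa-\lambda_Eh)^2(\chi\kappa-\lambda_C\sigma_*h')-d_*^2(\chi\kappa+\lambda_Ph)(1+\tau\kappa)\\
&+d_*(\Lambda\kappa-\lambda_Eh)\bigl[(\kappa+c)(1+\tau\kappa)-\kappa(\kappa+f')\bigr].
\end{align*}
It suffices to show that $p\not\equiv0$. This is clear if $d_*=0$. If $d_*\ne0$ and $h>0$, then $p(\lambda_Eh/\Lambda)<0$. If $d_*\ne0$ and $h=0$, then $\phi_*\le-1$, so $h'=0$ and $f'\ge2$. In this case the coefficients $p_1,p_2$ of $\kappa,\kappa^2$ satisfy $p_2-\tau p_1=d_*\Lambda(1-f')\ne0$.
\end{proof}

We treat two cases together.
\begin{enumerate}[(a)]
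\item The \emph{admissible} sources are $g=(u,0,0)$, with $u$ bounded and vanishing outside $\omega$, and $\Pi\coloneqq\Pi_{\kappa_*}$.
\item All bounded sources $g$ vanishing outside $\omega$ are admissible, and $\Pi\coloneqq0$.
\end{enumerate}
In case (b) all the constants below are uniform for $y_*$ in bounded sets.

\begin{lemma}\label{lem:step}
There is $a>0$ with the following property. For every $\delta\in(0,1]$ there is a linear map $K_\delta$, from $(I-\Pi)X$ to the admissible sources on $(0,\delta)$, such that $\Pi K_\delta x_0=0$ and the solution of $x'=Lx+BK_\delta x_0$, $x(0)=x_0$, satisfies
\[
\norm{K_\delta x_0}_{L^\infty}+\sup_{[0,\delta]}\norm x_X\le e^{a/\delta}\norm{x_0}_X,\qquad\norm{x(\delta)}_X\le\tfrac12e^{-2a/\delta}\norm{x_0}_X.
\]
\end{lemma}

\begin{proof}
Let $\lambda\coloneqq(b/\delta)^2$, with $b\ge1$ to be chosen. Take a smooth cutoff $\eta$ that equals $1$ near $0$, vanishes near $[\delta/2,\delta]$, and satisfies $|\eta^{(i)}|\le C\delta^{-i}$ for $i\le3$. Consider a mode with $\kappa_j\le\lambda$ outside the range of $\Pi$, with initial value $x_j\in\RR^3$, and write $M=M(\kappa_j)$. The forcing $\eta'(t)e^{tM}x_j$ drives this mode to zero at time $\delta/2$. In case (b) we obtain this forcing by inverting $B$ on the mode. In case (a), Lemma~\ref{lem:kal} allows us to write
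\[
\eta'(t)e^{tM}x_j=\sum_{i=0}^2\gamma_i(t)M^i\mathbf i,
\]
with $\gamma_i\in C_c^\infty(0,\delta/2)$. Integration by parts shows that the forcing $(\gamma_0+\gamma_1'+\gamma_2'')\mathbf i$ has the same effect at time $\delta/2$. In both cases we have found a source $g_j(t)$ for this mode with $|g_j|\le C(\lambda/\delta)^C|x_j|$.

Set $K_\delta x_0\coloneqq J_\lambda\sum_jg_je_j$. By \ref{F1}, $\Pi_\lambda K_\delta x_0=\sum_jg_je_j$; hence $\Pi K_\delta x_0=0$ provided $b^2\ge\kappa_*$ in case (a). By \ref{F1} and \eqref{semiL}, the first estimate holds with $a=C_1b$, where $C_1$ is independent of $b$ and $\delta$. Since $\Pi_\lambda x(\delta/2)=0$ and the source vanishes afterwards,
\[
\norm{x(\delta)}_X\le Ce^{(C_1b-c_0b^2/2)/\delta}\norm{x_0}_X.
\]
The second estimate follows for large $b$.
\end{proof}

\begin{prop}\label{prop:graph}
Let $0<T\le1$. There are $r>0$ and a continuous map $\Gamma$, from the ball of radius $r$ in $(I-\Pi)X$ to $\Pi X$, such that $\norm{\Gamma(x_0)}_X\le C\norm{x_0}_X^2$ and the state $y_*+x_0+\Gamma(x_0)$ is driven to $y_*$ in time $T$ by an admissible source.
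\end{prop}

\begin{proof}
Split $[0,T)$ into consecutive intervals $I_n=[t_n,t_{n+1})$, $n\ge0$, of length $\delta_n\coloneqq\frac T3(\frac23)^n$. Put $\eps_n\coloneqq e^{-a/\delta_n}$, so that $\eps_{n+1}=\eps_n^{3/2}$. Consider the Banach space of the functions $q\colon(0,T)\to Y$ with
\[
\norm q_*\coloneqq\sup_n\eps_n^{-6}\norm q_{L^\infty(I_n;Y)}<\infty.
\]
Given $x_0$ and $q$, we solve $x'=Lx+B(q+g)$ as follows. The part $x^h\coloneqq(I-\Pi)x$ is computed forward from $x_0$, with $g=K_{\delta_n}x^h(t_n)$ on $I_n$. Since $\Pi g=0$, the finite-dimensional part can be computed backward:
\[
\Pi x(t)\coloneqq-\int_t^Te^{(t-s)L}\Pi Bq(s)\dd s.
\]
By Lemma~\ref{lem:step} and \eqref{semiL}, the numbers $s_n\coloneqq\eps_n^{-4}\norm{x^h(t_n)}_X$ satisfy $s_{n+1}\le\frac12s_n+C\norm q_*$. Consequently,
\[
\norm g_{L^\infty(\omega\times I_n)}+\sup_{I_n}\norm x_X\le C\eps_n^3\bigl(\norm{x_0}_X+\norm q_*\bigr).
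\]
In particular $g$ is admissible and $x(T)=0$. The map $(x_0,q)\mapsto x$ is linear. By \eqref{quad}, for small $r$ and $\norm{x_0}_X\le r$, the map $q\mapsto R(x)$ is therefore a contraction of the ball $\{\norm q_*\le r\}$. Its fixed point depends continuously on $x_0$ and satisfies $\norm q_*\le C\norm{x_0}_X^2$. It remains to set $\Gamma(x_0)\coloneqq\Pi x(0)$.
\end{proof}

\subsection{The low frequencies}

The remaining modes include the tumor mass. We reach them by the jumps of Section~\ref{sec:rep}, and it is here that continuity with respect to parameters is needed.

\begin{prop}\label{prop:local}
For every constant equilibrium $y_*$ and every $T>0$, there is $\delta>0$ such that $y_*\in\R(T,y_0)$ whenever $\norm{y_0-y_*}_X\le\delta$.
\end{prop}

\begin{proof}
Since $y_*$ is an equilibrium, we may assume that $T\le1$, and it is enough to reach $y_*$ no later than $T$. Take $\Gamma$ from case (a) of Proposition~\ref{prop:graph}, for the time $T/2$. By \ref{F1}, no nonzero element of $\Pi H$ vanishes in $\omega$. So $\Pi B$ maps $C_c^\infty(\omega)^3$ onto $\Pi X$, and there is a linear map $\Xi\colon\Pi X\to BC_c^\infty(\omega)^3$ with $\Pi\Xi=I$.

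Let $Z$ be the closed ball of radius $3\delta$ in $\Pi X$. By Proposition~\ref{prop:nutr} and Lemma~\ref{lem:E}(ii), $y_0\go0y_0+\Xi z$ as families on $Z$. Hence there is a family of heat sources, on an interval shorter than $T/2$, whose final states are $y_*+x(z)$ with
\[
x(z)=y_0-y_*+\Xi z+e(z),\qquad\norm{e(z)}_X\le\delta,
\]
and $e$ continuous. For small $\delta$, the map
\[
z\mapsto z-\Pi x(z)+\Gamma\bigl((I-\Pi)x(z)\bigr)
\]
is well defined and continuous, and its norm is at most $2\delta+C\delta^2\le3\delta$. By Brouwer's theorem it has a fixed point. At this point $\Pi x(z)=\Gamma((I-\Pi)x(z))$, so Proposition~\ref{prop:graph} drives $y_*+x(z)$ to $y_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We have $\E=Y$, by Proposition~\ref{prop:visc} if $\tau>0$ and by Proposition~\ref{prop:nutr} if $\omega=\Omega$. Every element of $X$ has the form $Bv$ with $v\in Y$. So Lemma~\ref{lem:E}(ii) allows us to jump between any two states. If $y_*$ is a constant equilibrium and $y_1\in X$, then
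\[
y_0\go0y_*\go{T-\delta}y_*\go0y_1.
\]
By \ref{R3}, $\R(T,y_0)$ is dense. To reach $y_*$ exactly, we approach it in time $T/2$ and then apply Proposition~\ref{prop:local}.
\end{proof}

\section{The nonviscous system}\label{sec:nonv}

Let now $\tau=0$. By Proposition~\ref{prop:nutr} we may use three sources in $\omega$. We use the second one to hold the mean of $\phi$ at a very negative value, where the potential is strongly convex.

\subsection{The system with fixed mass}

Let $m\le-2$ and $\gamma\coloneqq|\Omega|1_\omega/|\omega|$. We consider \eqref{ext} with
\begin{equation}\label{feed}
\overline{\phi(0)}=m,\qquad g_2=-\overline{S(y)}\,\gamma,\qquad g_1,g_3\text{ bounded and vanishing outside }\omega.
\end{equation}
Then $\overline\phi\equiv m$. Set
\[
c_m\coloneqq c(-\ell m,m),\qquad\sigma_m\coloneqq\lambda_B\sigma_B/c_m\in[0,\sigma_B],\qquad y_m\coloneqq(0,m,\sigma_m).
\]
The point $y_m$ is an equilibrium. The components of $y-y_m\eqqcolon(w,\xi,\rho)$ solve
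\begin{subequations}\label{closed}
\begin{align}
&\partial_tw-\Delta w=-\ell\Delta\xi+g_1,\label{cw}\\
&\partial_t\xi+\Delta^2\xi-\Delta\bigl(f(m+\xi)+\Lambda\ell\xi-\chi\rho-\Lambda w\bigr)=S-\overline S\gamma,\label{cxi}\\
&\partial_t\rho-\Delta\rho+c\rho=-\chi\Delta\xi+(c_m-c)\sigma_m+g_3.\label{crho}
\end{align}
\end{subequations}
Wherever $h(\phi)\ne0$ we have $\xi\ge\max\{1,|\phi|\}$. Therefore
\[
|S|\le C(|w|+|\xi|+|\rho|),\qquad|c_m-c|\le C(|w|+|\xi|),
\]
with $C$ independent of $m$. Moreover, since $m^2\ge4$,
\[
\bigl(f(m+\xi)-f(m)\bigr)\xi=\xi^2(\xi^2+3m\xi+3m^2-1)\ge\tfrac18(\xi^4+m^2\xi^2).
\]
By linear parabolic theory, solutions satisfy $w,\rho\in H^1(0,T;H)\cap L^2(0,T;W)$ and $\xi\in H^1(0,T;V^*)\cap L^2(0,T;W_3)$. This justifies the following computations.

Let $\mathcal N$ be the inverse of $-\Delta$ on functions with zero mean, and let $E\coloneqq\norm{\nabla\mathcal N\xi}^2$. We test \eqref{cxi} with $\mathcal N\xi$, \eqref{cw} with $w$, \eqref{crho} with $\rho$, and \eqref{cxi} with $\xi$. Using $f'\ge-1$, $c\ge\lambda_B$ and Poincar\'e's inequality for $\xi$, we find
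\begin{subequations}\label{est}
\begin{align}
&E'+2\norm{\nabla\xi}^2+\tfrac14\bigl(\norm\xi_{L^4}^4+m^2\norm\xi^2\bigr)\le C(\norm w+\norm\xi+\norm\rho)\norm\xi,\label{e1}\\
&\ddt\norm w^2+\norm{\nabla w}^2\le\ell^2\norm{\nabla\xi}^2+2(g_1,w),\\
&\ddt\norm\rho^2+\norm{\nabla\rho}^2+\lambda_B\norm\rho^2\le C\bigl(\norm{\nabla\xi}^2+\norm w^2\bigr)+2(g_3,\rho),\\
&\ddt\norm\xi^2+\norm{\Delta\xi}^2\le C\bigl(\norm{\nabla\xi}^2+\norm w^2+\norm\rho^2\bigr).
\end{align}
\end{subequations}
All the constants are independent of $m$.

\begin{lemma}\label{lem:glob}
The solutions of \eqref{ext}, \eqref{feed} are global. There are $m_0\le-2$ and $C>0$ such that, if $m=m_0$, $g_1=g_3=0$ and $\overline{w(0)}=0$, then
\[
\int_0^\infty\norm{y-y_{m_0}}_X^2\dd t\le C\bigl(\norm{w(0)}^2+\norm{\xi(0)}^2+\norm{\rho(0)}^2\bigr).
\]
\end{lemma}

\begin{proof}
\textbf{First estimate.}
Let $\mathcal V\coloneqq E+\eps_1\norm w^2+\eps_2\norm\rho^2+\eps_3\norm\xi^2$, where $\eps_1,\eps_2,\eps_3$ are chosen successively small, independently of $m$. By \eqref{est} and Gronwall's lemma, $y$ is bounded in $L^\infty(0,T;H^3_\times)\cap L^2(0,T;X)$ on each bounded interval of existence, where $H^3_\times\coloneqq H\times H\times H$.

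\step{Second estimate.}
Test \eqref{cxi} with $\mu_0\coloneqq-\Delta\phi+f(\phi)$. The right-hand side has zero mean, so Poincar\'e's inequality gives
\[
\ddt\int_\Omega\Bigl(\frac12|\nabla\phi|^2+\frac14(\phi^2-1)^2\Bigr)\dd x+\frac12\norm{\nabla\mu_0}^2\le C\norm{y-y_m}_X^2.
\]
Thus $\phi$ is bounded in $V$. Since $\norm{f(\phi)}_V\le C(1+\norm\phi_V^2)\norm\phi_W$, it follows that $\norm{F(y)+g}_Y\le C(1+\norm y_X)$ along the solution. By \eqref{semi} and the singular Gronwall lemma, $y$ is bounded in $X$. Hence it is global.

\step{Third estimate.}
If $g_1=g_3=0$ and $\overline{w(0)}=0$, then $\overline w\equiv0$ and Poincar\'e's inequality applies to $w$ too. Now \eqref{est} gives
\[
\mathcal V'+2c_0\norm{y-y_m}_X^2+\tfrac14m^2\norm\xi^2\le C\norm{y-y_m}_X\norm\xi.
\]
For large $|m|$ we obtain $\mathcal V'+c_0\norm{y-y_m}_X^2\le0$, and we integrate in time.
\end{proof}

The next bound does not involve $\phi(0)$. It is the reason why the control time is uniform. We set $p\coloneqq4/3$ and write $|\cdot|_p$ for the norm of $L^p(0,3;H)$.

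\begin{lemma}\label{lem:univ}
Let $\norm{w(0)}+\norm{\sigma(0)}+\norm{g_1}_{L^\infty}+\norm{g_3}_{L^\infty}\le K$. Then
\[
|w|_p+|\xi|_p+|\rho|_p\le C_K,
\]
with $C_K$ independent of $m$ and $\phi(0)$. Moreover $|\xi|_p\to0$ as $m\to-\infty$, uniformly over such data.
\end{lemma}

\begin{proof}
Since $c$ is bounded, \ref{F3} and Gronwall's lemma applied to \eqref{cw} and \eqref{crho} yield
\begin{equation}\label{mr}
|w|_p+|\rho|_p\le C(1+K+|\xi|_p).
\end{equation}
From \eqref{e1} and Young's inequality,
\[
E'+c_0\bigl(\norm\xi^4+m^2\norm\xi^2\bigr)\le C\bigl(1+\norm w^p+\norm\rho^p\bigr).
\]
We multiply by $t^{3/2}$ and note that $\frac32t^{1/2}E\le\frac{c_0}2t^{3/2}\norm\xi^4+Ct^{-1/2}$. After integration, \eqref{mr} gives
\[
\mathcal I\coloneqq\int_0^3t^{3/2}\bigl(\norm\xi^4+m^2\norm\xi^2\bigr)\dd t\le C\bigl(1+K^p+|\xi|_p^p\bigr).
\]
By H\"older's inequality, for $0<\delta\le3$,
\[
\int_0^\delta\norm\xi^p\dd t\le\mathcal I^{1/3}\Bigl(\int_0^\delta t^{-3/4}\dd t\Bigr)^{2/3}\le C\,\mathcal I^{1/3}\delta^{1/6}.
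\]
The choice $\delta=3$ shows that $\mathcal I\le C_K$, which proves the first claim. The second follows from the last inequality and from $\int_\delta^3\norm\xi^2\dd t\le\mathcal I\delta^{-3/2}m^{-2}$.
\end{proof}

\subsection{Conclusions}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Let $y_*$ be the healthy equilibrium. By Proposition~\ref{prop:nutr} and Lemma~\ref{lem:E}, we may follow solutions of \eqref{ext} with three sources in $\omega$, and we may jump by elements of $C_c^\infty(\omega)^3$. In particular, we can give $\overline\phi$ any value without changing $w$ and $\sigma$. In this proof a constant is called \emph{universal} if it does not depend on $y_0$.

\step{First step: a universal bound for $w$ and $\sigma$.}
By Ascoli's theorem, there is a sequence $m\to-\infty$ along which $k(\cdot-\ell m)$ converges locally uniformly to a function $k_\infty$. By \ref{F2}, choose a bounded $g_1$, vanishing outside $\omega\times(0,1)$, such that the solution of
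\[
\partial_tw^\infty-\Delta w^\infty=g_1,\qquad w^\infty(0)=w_0,
\]
vanishes for $t\ge1$. The coefficient $c^\infty\coloneqq\lambda_B+\lambda_Dk_\infty(w^\infty)$ is then constant for $t\ge1$. Again by \ref{F2}, choose a bounded $g_3$, vanishing outside $\omega\times(1,2)$, such that the solution of
\[
\partial_t\sigma^\infty-\Delta\sigma^\infty+c^\infty\sigma^\infty=\lambda_B\sigma_B+g_3,\qquad\sigma^\infty(0)=\sigma_0,
\]
equals the constant $\lambda_B\sigma_B/c^\infty\in[0,\sigma_B]$ for $t\ge2$.

Now jump to $\overline\phi=m$ and apply \eqref{feed} with these $g_1$ and $g_3$. Along our sequence $|\xi|_p\to0$ by Lemma~\ref{lem:univ}, and then $|w-w^\infty|_p\to0$ by \ref{F3}. Since $h(\phi)\le C|\xi|$ and $\theta=w-\ell\xi-\ell m$, the coefficient $c(\theta,\phi)$ converges to $c^\infty$ boundedly and in measure. The difference $\sigma-\sigma^\infty$ solves a heat equation with potential $c$, zero initial value and right-hand side
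\[
-\chi\Delta\xi+(c^\infty-c)\sigma^\infty.
\]
By \ref{F3} and Gronwall's lemma, $|\sigma-\sigma^\infty|_p\to0$. So, for some $m$, there is a time in $(2,3)$ at which $\norm w+\norm\sigma\le1+\sigma_B|\Omega|^{1/2}$. We stop at this time.

\step{Second step: a universal bound for $\phi$.}
Jump to $\overline\phi=m_0$, with $m_0$ from Lemma~\ref{lem:glob}, and apply \eqref{feed} with $g_1=g_3=0$. By Lemma~\ref{lem:univ}, after a time at most $3$ we reach a state at which $\norm w+\norm\xi+\norm\rho$ is bounded by a universal constant. A jump in $w$ by a multiple of a fixed function in $C_c^\infty(\omega)$ makes $\overline w=0$ and preserves a bound of this kind.

\step{Third step: a path of equilibria.}
The points
\[
\bigl(w,m,\lambda_B\sigma_B/c(w-\ell m,m)\bigr),\qquad w\in\RR,\quad m\le-1,
\]
are constant equilibria. So there is a compact arc of constant equilibria joining $y_{m_0}$ to $y_*$. By case (b) of Proposition~\ref{prop:graph}, there is $r>0$ such that any state within distance $r$ of a point of the arc can be driven to that point, in time $1$, by three sources in $\omega$.

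We continue with \eqref{feed} and $g_1=g_3=0$. By Lemma~\ref{lem:glob}, the solution comes within distance $r$ of $y_{m_0}$ before a universal time. We drive it to $y_{m_0}$, and then along the arc to $y_*$ in a universal number of steps.

\step{Fourth step: the exact target.}
By \ref{R1}, we have shown that $y_0\go{T_1}y_*$ for some $T_1\le T_2$, where $T_2$ is universal. Thus a heat source brings $y_0$, before time $T_2+1$, into the neighbourhood of $y_*$ given by Proposition~\ref{prop:local} for the time $1$. That proposition leads to $y_*$ exactly, and afterwards we take $u=0$. The theorem holds with $T_*\coloneqq T_2+2$.
\end{proof}

\begin{remark}
Some of the restrictions cannot be dropped. Integrating the heat balance gives $\int_Qu=\int_\Omega(w(T)-w_0)$. At a fixed time $T$, the controls therefore cannot be bounded independently of the data. If $\theta_0\equiv\theta_*$ and $\overline{\phi_0}>-1$, this integral equals $-\ell\int_\Omega(\phi_0+1)<0$ for every control reaching \eqref{healthy}, so cooling is necessary. If $\lambda_C=\lambda_D=0$, then $\overline\sigma$ obeys an equation that does not involve the control, and all three theorems fail.
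\end{remark}

\begin{remark}
Consider the optimal control problem of \cite{CCR26} with $b_1=b_3=0$ and terminal targets $\theta_\Omega=\theta_*$, $\phi_\Omega=-1$. Let $T$ be as in Theorem~\ref{thm:small} or Theorem~\ref{thm:unif}, and let $u_0$ be the control that the theorem provides. If the box constraints are wide enough to contain $u_0$, the optimal value is at most $\frac{b_5}2\norm{u_0}_{L^2(Q)}^2$. Every optimal state then satisfies
\[
b_2\norm{\theta(T)-\theta_*}^2+b_4\norm{\phi(T)+1}^2\le b_5\norm{u_0}_{L^2(Q)}^2.
\]
For $b_4>0$, the residual tumor thus vanishes as the weight $b_5$ of the control cost tends to zero.
\end{remark}

\end{document}
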